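# Identifying Temporally Causal Latent Processes without Rank or Variability Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent causal processes are known to be identifiable from nonlinear mixtures when their mechanisms jointly vary enough, or when their transition matrices have full rank. We determine the mechanisms for which no such condition is needed. In a nonparametric setting with analytic transition densities, a scalar latent process is recovered from every homeomorphic mixture unless its law given the past is a finite-dimensional exponential family. Conversely, every exponential family fails in some larger system. The result extends to vector-valued variables of unknown number and dimension, where it gives a unique finest decomposition. In a parametric setting, a latent vector autoregression is identifiable at any rank, including rank one, if each variable has a parent and no noise log-density is an exponential polynomial. Every excluded noise law has a rank-one counterexample. The proofs never differentiate the mixing function. They analyze the group generated by shuffling latent components across four samples.

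## 1 Introduction and Related Work

Temporal causal representation learning asks when latent processes $z_t$, and the time-delayed relations among them, are determined by observations $x_t=g(z_t)$ with $g$ unknown and nonlinear. Independence alone does not determine them (Hyvärinen & Pajunen, 1999). For mutually independent sources, nonstationarity, temporal dependence and auxiliary variables restore uniqueness (Hyvärinen & Morioka, 2016; 2017; Hyvärinen et al., 2019; Khemakhem et al., 2020; Klindt et al., 2021; Schell & Oberhauser, 2023).

LEAP (Yao et al., 2022a) allowed the sources to cause one another. Its nonparametric theorem uses $2n+1$ sufficiently different regimes for $n$ sources. Its parametric theorem uses generalized Laplacian noise and a full-rank transition matrix, and its Appendix A.2.4 argues that only projections of the state can be recovered at lower rank. TDRL (Yao et al., 2022b) replaced the regimes by variation of the past, under a linear independence condition on $2n$ vectors at every state. Other work uses sparsity (Lachapelle et al., 2022), interventions (Lippe et al., 2022), diffusion shifts (Wang et al., 2026), or nonstationarity in the presence of instantaneous relations (Yamada et al., 2026).

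These are sufficient conditions on the system as a whole. They leave open what actually obstructs identification. In particular, can a past that acts through a single number separate arbitrarily many latent processes?

We show that it can. The obstruction is the classical one of Darmois (1935), Koopman (1936) and Pitman (1936): repeated draws from a mechanism may have a sufficient statistic of smaller dimension than the sample. For scalar variables this leads to a rule of the same form as the "at most one Gaussian" rule of linear ICA (Comon, 1994):

> Latent processes with analytic mechanisms are identifiable whenever at most one mechanism is an exponential family.

The condition is checked one variable at a time, and different variables may even have identical mechanisms. For linear transitions we remove all smoothness assumptions on the noise and find exactly which noise laws make rank irrelevant. Laplacian noise is among them, so the rank-one example of Yao et al. (2022a) is in fact identifiable. Appendix A.6 compares our results with the closest earlier work.

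## 2 Identifiability Theory

### 2.1 Identifiability Property

The state $z_t=(z_{1t},\dots,z_{Nt})$ lies in $\mathbb R^{k_1}\times\dots\times\mathbb R^{k_N}=\mathbb R^n$. Let $u$ denote the history $(z_{t-1},\dots,z_{t-L})$, together with an observed regime label if there is one. Given the past, the data are generated by

$$
x_t=g(z_t),\qquad z_t\sim \mathbb P_u=\prod_{i=1}^N p_i(z_{it}\mid u)\,dz_{it}. \tag{1}
$$

We call $p_i$ the *mechanism* of $z_i$. The coordinates inside one vector-valued variable may have instantaneous relations.

Throughout, the densities are positive almost everywhere, $\mathbb P_u$ is continuous in $u$ in total variation, and the history has full support. Except in Theorem 3, mixing functions are homeomorphisms onto a common observation space.

Suppose a second model $x_t=\hat g(\hat z_t)$ has conditionally independent components and gives the same observed law. Then the components of $h=\hat g^{-1}\circ g$ are independent under almost every $\mathbb P_u$, and by continuity under every $\mathbb P_u$. Conversely, any such $h$ defines a second model. This motivates the following definition.

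**Definition 1 (Identifiability).** A *representation* is a homeomorphism $h=(h_1,\dots,h_m)$ from $\mathbb R^n$ onto a product of spaces, each with more than one point, whose components are independent under every $\mathbb P_u$.

- It *recovers* a variable if that variable is a function of a single component $h_j$.
- A variable or component is *indecomposable* if no homeomorphism splits its space into two such conditionally independent factors. Scalar variables are always indecomposable.
- A system of scalar variables is *componentwise identifiable* if every representation with $n$ real components is a permutation followed by strictly monotone maps.

Merging variables preserves independence, so recovery is the most one can ask when the number of components is unrestricted. Componentwise maps preserve conditional independence relations, so componentwise identifiability also determines the time-delayed causal graph.

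**Definition 2 (Compressibility).** Fix a history $u_0$ and put
$$q_i(a\mid u)=\log p_i(a\mid u)-\log p_i(a\mid u_0).$$
The *scores* at $a\in\mathbb R^{k_i}$ are the $k_i$ functions $u\mapsto\partial q_i(a\mid u)/\partial a_l$.

- The mechanism is an *exponential family* if the functions $q_i(a\mid\cdot)$, $a\in\mathbb R^{k_i}$, span a finite-dimensional space.
- It is *incompressible* if, for every $m$, there are $m$ points whose $mk_i$ scores are linearly independent. Otherwise it is *compressible*.

The log-likelihood $\sum_{r\le m}q_i(a^r\mid\cdot)$ is a minimal sufficient statistic for $m$ independent draws. Incompressibility says that this statistic has full dimension for every $m$. A smooth scalar mechanism is compressible exactly when its scores span a finite-dimensional space. By integration in $a$, this happens exactly when it is an exponential family.

*Table 1: Identifying conditions for causally related latent processes.*

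| Result | Transitions | Identifying condition |
|---|---|---|
| LEAP, Theorem 1 | nonparametric | joint variability over $2n+1$ regimes |
| LEAP, Theorem 2 | linear | generalized Laplacian noise and full rank |
| TDRL | nonparametric | $2n$ jointly independent vectors at every state |
| Wang et al. (2026) | diffusion | two regimes with distinct variance ratios |
| **Theorem 1** | nonparametric | each mechanism is incompressible |
| **Theorem 2** | linear, any rank | each variable has a parent and non-exceptional noise |

### 2.2 Proposed Conditions

All proofs are in Appendix A.

**Theorem 1 (Nonparametric Processes).** *Consider model (1) and assume:*

1. *(Analytic Mechanisms) Each $p_i(\cdot\mid u)$ is positive and real-analytic.*
2. *(Two Types) Each mechanism is incompressible or an exponential family. This is automatic for scalar variables.*

*Then the following hold.*

*(a) Every indecomposable variable with an incompressible mechanism is recovered by every representation.*

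*(b) If all mechanisms are incompressible, there is a finest representation. Every representation is obtained by grouping its components, up to order and componentwise homeomorphisms. If the true variables are indecomposable, they form this representation.*

*(c) If all variables are scalar and at most one mechanism is an exponential family, the system is componentwise identifiable.*

*The following converse needs only Assumption 1.*

*(d) Suppose the mechanism of $z_i$ is compressible. After finitely many childless variables with the same mechanism are added to the system, some smooth representation fails to recover $z_i$.*

Thus the class of incompressible mechanisms cannot be enlarged. Among analytic systems of scalar variables, a variable is recovered in every enlargement of its system if and only if its mechanism is not an exponential family. Part (b) also identifies the number of variables and their dimensions.

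For linear transitions, call a density *exceptional* if its logarithm agrees almost everywhere with an exponential polynomial $\sum_j R_j(e)\exp(c_je)$. Here the sum is finite, the $R_j$ are polynomials and $c_j\in\mathbb C$. Equivalently, the log-density solves a nontrivial homogeneous linear differential equation with constant coefficients.

**Theorem 2 (Parametric Processes).** *Consider the vector autoregression*

$$
x_t=g(z_t),\qquad z_t=\sum_{\tau=1}^L B_\tau z_{t-\tau}+\epsilon_t, \tag{2}
$$

*and assume:*

1. *(Independent Noise) The $\epsilon_{it}$ are independent of one another and of the past, with densities $p_i$.*
2. *(Locally Integrable Log-Densities) Each $\ell_i=\log p_i$ is locally integrable on $\mathbb R$.*

*Call $z_i$ informative if row $i$ of $B=[B_1,\dots,B_L]$ is nonzero and $p_i$ is not exceptional. Whatever the rank of $B$, the following hold.*

*(a) Every informative variable is recovered by every representation. If at most one variable is not informative, the system is componentwise identifiable. If in addition no row of $B$ vanishes, every observationally equivalent model of the form (2) has $\hat B_\tau=CB_\tau C^{-1}$ for one scaled permutation matrix $C$.*

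*(b) Suppose every exceptional noise in the model is Gaussian. Then the system is componentwise identifiable if and only if at most one variable is not informative.*

*(c) For every exceptional density, there is a rank-one model (2) with that noise in all coordinates and no zero row that is not componentwise identifiable. A diffeomorphism that is not componentwise carries this autoregression to itself.*

For the noise family used in LEAP, there is also an exact answer without continuity of the mixing. A *Borel representation* is an injective Borel map into a finite product of standard Borel spaces whose components are independent under every $\mathbb P_u$. Recovery is then understood almost everywhere.

**Theorem 3 (Discontinuous Mixing).** *In (2), let $n\ge2$ and $p_i(e)\propto\exp(-\lambda_i|e|^{\alpha_i})$, where no $\alpha_i>0$ is an even integer. Let $r_i$ be row $i$ of $B$ multiplied by $\lambda_i^{1/\alpha_i}$. Every Borel representation recovers every variable if and only if both of the following hold:*

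1. *Every $r_i$ is nonzero.*
2. *There are no $i\ne i'$ with $\alpha_i=\alpha_{i'}$ and $r_i=\pm r_{i'}$.*

## 3 Identification by Shuffling

FactorVAE (Kim & Mnih, 2018) and LEAP enforce independence by permuting a learned component across a batch. We use this operation as the main tool of the proof.

Draw four states with the same history. Permuting a true variable among the four draws preserves their joint law, and so does permuting a component of a competing representation. The group generated by these shuffles therefore preserves the likelihood function of the history.

If the mechanisms are incompressible, that likelihood function locally determines a typical batch. Poincaré recurrence and a theorem of Montgomery then force every element of the group to have finite order. Swaps and three-cycles impose two different integrality conditions on the "angles" between the two representations, and together they leave only $0$ and $\pi/2$. A theorem of Newman turns this conclusion at one point into a global one.

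## 4 Examples

**Noise laws.** Gaussian, Gumbel and $\exp(-e^4)$ densities are exceptional. Exponential polynomials are entire functions, so the following densities are not exceptional:

- Student and logistic densities.
- Generalized Laplacian densities whose shape is not an even integer.
- Non-Gaussian finite mixtures of Gaussians, which have complex zeros by Hadamard's factorization theorem.

**Rank one.** Let $z_t=bs+\epsilon_t$, where $s=c^\top z_{t-1}$, $c\neq0$, all $b_i\ne0$, and $p_i\propto\exp(-\lambda_i|e|)$. As Yao et al. (2022a) observe, $s$ is itself an autoregression. The remaining directions of the state nevertheless carry information about $s$. Injective mixing preserves likelihood ratios, so

$$
\frac{\partial^2}{\partial s^2}\log\frac{p(x_t\mid s)}{p(x_t\mid 0)}=-2\sum_{i=1}^n\lambda_i|b_i|\,\delta\!\left(s-\frac{z_{it}}{b_i}\right).
$$

The $n$ latent values are the kinks of one function of one real variable.

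**Nonlinear transitions.** Let $z_{it}=f_i(z_{t-1},\dots,z_{t-L})+\epsilon_{it}$, with each $f_i$ continuous and nonconstant. Suppose the noise densities are positive, analytic and not exceptional. If mechanism $i$ were an exponential family, the translates of $\ell_i$ over an interval would span a finite-dimensional space. Differentiating in the shift would then give a constant-coefficient differential equation for $\ell_i$, which is excluded. Theorem 1(c) therefore applies. For example, arbitrary nonconstant ReLU networks with Student noise are identifiable, even if they all share a scalar bottleneck.

**A non-Gaussian failure.** Take $n=5$, noise density proportional to $\exp(-e^4)$, and $z_{it}=\frac1{10}\sum_jz_{j,t-1}+\epsilon_{it}$. Likelihood ratios depend on the current state only through $\sum z_i$, $\sum z_i^2$ and $\sum z_i^3$. Lemma 2 below mixes the coordinates along the level surfaces of these three functions without changing the transition law.

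## 5 Conclusion and Future Work

For scalar variables, joint variability and rank conditions are needed only among exponential families. Outside that class, the dependence of each variable on the past is enough to identify it, and the mixing need not be differentiable.

Several questions remain. We do not classify individual systems built from exponential families, many of which are identifiable under the earlier joint conditions. Theorem 1(a) does not cover systems containing a vector mechanism that is compressible without being an exponential family. Instantaneous relations are allowed inside a variable but are not resolved there. Finally, the results concern population laws, and estimation at low rank may require many samples.

## A Identifiability Theory

### A.1 Preliminaries

We use two classical theorems about a homeomorphism $\phi$ of Euclidean space.

- **Montgomery (1937).** If every point is periodic under $\phi$, then $\phi$ has finite order.
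- **Newman (1931; see also Dress, 1969).** If $\phi$ has finite order and is the identity on a nonempty open set, then it is the identity.

**Splices.** A *splice* on a space $X$ is a continuous binary operation satisfying

$$
z*z=z,\qquad (z*z')*(z''*z''')=z*z'''.
$$

Fix $o\in X$. The map $z\mapsto(z*o,\,o*z)$ is a homeomorphism onto $(X*o)\times(o*X)$, with inverse $*$. We call its coordinates the *left* and *right parts* of $z$. The point $z*z'$ has the left part of $z$ and the right part of $z'$.

A splice is *admissible* if its two parts are independent under every $\mathbb P_u$. Each component $h_j$ of a representation defines an admissible splice: take $h_j$ from $z$, take the other components from $z'$, and apply $h^{-1}$.

Let $y$ be a subvector of $z$ or a component of a representation. A splice *descends* to $y$ if $y(z*z')$ depends only on $y(z)$ and $y(z')$. The induced operation is again a splice. Its left and right parts are functions of the corresponding parts of $z$, so admissibility is inherited.

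For a permutation $\pi$ of $\{1,\dots,m\}$, the *shuffle*

$$
\sigma^*_\pi(z^1,\dots,z^m)=\big(z^{\pi(r)}*z^r\big)_{r\le m}
$$

permutes the left parts. It is a homeomorphism, and it preserves every $\mathbb P_u^{\otimes m}$ when $*$ is admissible. The *swap* is the involution $\sigma^*(z,z')=(z'*z,\;z*z')$.

A function $F$ is *additive* for $*$ if

$$
F(z)+F(z')=F(z*z')+F(z'*z). \tag{3}
$$

Taking $z'=o$ writes $F$ as a function of the left part plus a function of the right part. Hence every shuffle preserves $\sum_rF(z^r)$.

**Lemma 1.** *For an admissible splice, every $F=\log(d\mathbb P_u/d\mathbb P_{u_0})$ satisfies (3) almost everywhere. If $F$ is continuous, it satisfies (3) everywhere.*

*Proof.* The swap is a bijection preserving both $\mathbb P_u^{\otimes2}$ and $\mathbb P_{u_0}^{\otimes2}$. It therefore preserves their Radon–Nikodym derivative almost everywhere. Both measures are equivalent to Lebesgue measure. ∎

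The counterexamples use the following standard construction.

**Lemma 2.** *Let $\rho$ be a smooth positive density on $\mathbb R^d$. Let $\mathcal T$ be a family of smooth functions whose gradients span at most $d-2$ dimensions at every point. Then some diffeomorphism $\phi\ne\mathrm{id}$, equal to the identity outside a compact set, preserves the measure $\rho\,dz$ and every function in $\mathcal T$.*

*Proof.* Take a point where the span has maximal dimension $r$. Choose local coordinates $y$ whose first $r$ entries belong to $\mathcal T$. On a small coordinate box, every member of $\mathcal T$ depends only on $y_1,\dots,y_r$.

Let $\tilde\rho$ be the density in these coordinates, and let $\chi\neq0$ be smooth with compact support in the box. The vector field
$$\tilde\rho^{-1}(\partial_d\chi\,\partial_{d-1}-\partial_{d-1}\chi\,\partial_d)$$
is nonzero, annihilates $\mathcal T$, and is divergence-free with respect to $\tilde\rho$. Take its flow for a small positive time. ∎

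Such a map always mixes variables. Indeed, split the coordinates into at least two blocks and choose a block $i$ with $\phi_i(w)\not\equiv w_i$. Since $\phi_i(w)=w_i$ outside a compact set, $\phi_i$ depends on $w_i$. If it depended on $w_i$ alone, sending another block to infinity would give $\phi_i(w)\equiv w_i$. So $\phi_i$ is not a function of any single block.

### A.2 The Four-Sample Principle

Write $z=(a,b)$ with $a\in\mathbb R^k$, where $b$ may be absent. Let $\mathcal F$ be a set of $C^\infty$ functions of $a$ that are additive for every admissible splice on $\mathbb R^n$. For $F\in\mathcal F^{4k}$, define

$$
\Psi_F:(\mathbb R^k)^4\to\mathbb R^{4k},\qquad \Psi_F(a^1,\dots,a^4)=\sum_{r=1}^4F(a^r).
$$

We use the following hypothesis.

**(H)** At each point of $(\mathbb R^k)^4$, the Taylor series of $\det D\Psi_F$ is nonzero for some $F\in\mathcal F^{4k}$.

**Proposition 1.** *Under (H), every admissible splice descends to $a$. Any two of the induced splices $*$ and $\diamond$ satisfy*

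$$
(a^4\diamond a^2)*(a^3\diamond a^1)=(a^4*a^3)\diamond(a^2*a^1). \tag{4}
$$

*Proof.* Let $\Omega_4$ be the open set where some $\Psi_F$ has nonzero Jacobian determinant. At any point, take $F$ from (H) and a direction in which the lowest-order Taylor term of $\det D\Psi_F$ is nonzero. A short open segment in that direction lies in $\Omega_4$. Thus every point lies in the closure of a connected component of $\Omega_4$.

Let $\Omega_2\subset(\mathbb R^k)^2$ be the open set where $(a,a')\mapsto F(a)+F(a')$ has nonzero Jacobian determinant for some $F\in\mathcal F^{2k}$. It contains the projection of $\Omega_4$, so it is dense.

**Step 1: Descent.** Let $\mathrm{pr}(z,z')=(a,a')$. For fixed $(a,a')$, the set
$$\mathrm{pr}\,\sigma^*\big(\mathrm{pr}^{-1}(a,a')\big)$$
is connected. By (3), the two-sample sum of each function in $\mathcal F$ is constant on it. A point of $\Omega_2$ is isolated in its joint level set of these sums. So if the set meets $\Omega_2$, it is a single point.

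This happens whenever $(a,a')$ lies in $\mathrm{pr}\,\sigma^*(\mathrm{pr}^{-1}\Omega_2)$, which is dense. By continuity, $\mathrm{pr}\circ\sigma^*$ does not depend on $(b,b')$ anywhere. Hence $*$ descends to $a$.

From now on we work on $\mathbb R^k$. Let $\nu$ be the law of $a$ under $\mathbb P_{u_0}$. Let $G$ be the group of homeomorphisms of $(\mathbb R^k)^4$ generated by all $\sigma^*_\pi$ and $\sigma^\diamond_\pi$. Its elements preserve $\nu^{\otimes4}$ and every $\Psi_F$.

**Step 2: Every $\phi\in G$ has finite order.** Let $K$ be a component of $\Omega_4$. Choose a nonempty open set $U\subset K$ on which some $\Psi_F$ is injective. Since $\nu^{\otimes4}(U)>0$, Poincaré recurrence gives $\mathbf a\in U$ and $l\ge1$ with $\phi^l(\mathbf a)\in U$. The two points have the same value of $\Psi_F$, so $\phi^l(\mathbf a)=\mathbf a$.

The fixed set of $\phi^l$ in $K$ is closed in $K$. It is also open. Near a fixed point, a point and its image both lie in a neighborhood on which some $\Psi_F$ is injective, so they coincide.

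Therefore $\phi^l$ is the identity on $K$ and on its closure. These closures cover the space, so every point is periodic. Montgomery's theorem shows that $\phi$ has finite order.

**Step 3: Both splices are smooth near some diagonal point.** A swap $\sigma$ is smooth near any point that it maps into $\Omega_2$. Indeed, there it equals a two-sample sum followed by a smooth local inverse of that sum.

Choose $(a_0,o)$ in the dense open set $\Omega_2\cap\sigma^*\Omega_2\cap\sigma^\diamond\Omega_2$. Then $\sigma^*$ is smooth near $(a_0,o)$ and near $\sigma^*(a_0,o)=(o*a_0,\,a_0*o)$. It follows that $a\mapsto a*o$ and $a\mapsto o*a$ are smooth near $a_0$, and that $*$ is smooth near $(a_0*o,\,o*a_0)$. The identity
$$a*a'=(a*o)*(o*a')$$
now shows that $*$ is smooth near $(a_0,a_0)$.

Since $a*a=a$, the derivative of $*$ there has the form $(v,v')\mapsto Pv+(I-P)v'$. Since $(a*a_0)*a_0=a*a_0$, we have $P^2=P$. The same argument gives an idempotent matrix $Q$ for $\diamond$.

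Every element of $G$ thus fixes $\mathbf a_0=(a_0,a_0,a_0,a_0)$ and is smooth near it. If $\Pi$ is the matrix with $(\Pi e)_r=e_{\pi(r)}$, then

$$
D\sigma^*_\pi(\mathbf a_0)=P\otimes\Pi+(I-P)\otimes I. \tag{5}
$$

The same formula holds for $\diamond$, with $Q$ in place of $P$.

**Step 4: $PQ=QP$.** A transposition has the eigenvalue $\omega=-1$, and a three-cycle has the eigenvalue $\omega=e^{2\pi i/3}$. Let $e\in\mathbb C^4$ be a corresponding eigenvector. By (5), the derivative of $\sigma^*_\pi(\sigma^\diamond_\pi)^{-1}$ acts on $\mathbb C^k\otimes e$ as

$$
M_\omega=\big(I+(\omega-1)P\big)\big(I+(\bar\omega-1)Q\big).
$$

Both matrices have finite order by Step 2. Expanding, and using $\omega+\bar\omega-2=-|\omega-1|^2$, gives

$$
M_\omega+M_\omega^{-1}=2I-|\omega-1|^2(P-Q)^2, \tag{6}
$$

where $|\omega-1|^2$ equals $4$ and $3$, respectively.

Let $s$ be an eigenvalue of $(P-Q)^2$. By (6), each of $4s$ and $3s$ has the form $2-\zeta-\zeta^{-1}$ for a root of unity $\zeta$. Hence $s=4s-3s$ is an algebraic integer. The expression for $4s$ shows that all algebraic conjugates of $s$ lie in $[0,1]$. If $s\neq0$, their product is a nonzero integer, which forces $s=1$. Thus $s\in\{0,1\}$.

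By (6) again, every eigenvalue of $M_{-1}$ is $\pm1$. A matrix of finite order is diagonalizable, so $M_{-1}^2=I$. This says that the involutions $I-2P$ and $I-2Q$ commute. Hence $PQ=QP$.

**Step 5: Globalization.** Take the commuting permutations $\pi=(12)(34)$ and $\pi'=(13)(24)$. Let $\phi\in G$ be the commutator of $\sigma^*_\pi$ and $\sigma^\diamond_{\pi'}$. By (5) and Step 4, $D\phi(\mathbf a_0)=I$.

Let $l$ be the order of $\phi$, and put $H=l^{-1}\sum_{j=0}^{l-1}\phi^j$. Then $H\circ\phi=H$ and $DH(\mathbf a_0)=I$. Since $H$ is injective near $\mathbf a_0$, the map $\phi$ is the identity near $\mathbf a_0$. By Newman's theorem it is the identity everywhere.

Therefore $\sigma^*_\pi\sigma^\diamond_{\pi'}=\sigma^\diamond_{\pi'}\sigma^*_\pi$. The first entry of this identity is (4). ∎

**Corollary 1.** *Assume (H). Let $y$ be an indecomposable component of some representation, and suppose that $y$ is a function of $a$. Then every representation recovers $y$.*

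*Proof.* Let $\diamond$ be the splice defined by $y$, so that $y(z\diamond z')=y(z)$. Let $*$ be the splice defined by a component $h_j$ of any representation. Applying $y$ to (4) gives

$$
y\big((z^4\diamond z^2)*(z^3\diamond z^1)\big)=y(z^4*z^3).
$$

Every state with the same value of $y$ as $z^4$ has the form $z^4\diamond z^2$, and likewise for $z^3$. So $*$ descends to $y$.

By indecomposability, one part of the induced splice is constant. Thus either $y$ is a function of $h_j$ alone, or it does not depend on $h_j$. The second alternative cannot hold for every $j$, because $y$ is not constant. ∎

### A.3 Proof of Theorem 1

**Part (a).** Let $a\in\mathbb R^k$ collect the variables with incompressible mechanisms. Let $W_0$ be the finite-dimensional span of the functions $q_i(z_i\mid\cdot)$ of all the other variables.

Suppose $p_i$ is incompressible and $W$ is any finite-dimensional space of functions of $u$. Choose $m>\dim W$ points with independent scores. Their $m$ score spaces form a direct sum, so at most $\dim W$ of them meet $W$ nontrivially. At one of the points, therefore, the scores are independent modulo $W$.

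Apply this observation four times to each variable in $a$. Start with $W=W_0$, and add the chosen scores to $W$ after each application. This produces $a^1,\dots,a^4$ whose $4k$ scores are independent modulo $W_0$.

A finite independent list of functions has a dual system made of finite linear combinations of point evaluations. So there are such combinations $\theta_1,\dots,\theta_{4k}$ that vanish on $W_0$ and are dual to the chosen scores. Put

$$
F_l(z)=\theta_l\Big(\sum_{i=1}^Nq_i(z_i\mid\cdot)\Big).
$$

Each $F_l$ is analytic and depends only on $a$. It is additive for every admissible splice by Lemma 1. Moreover, $D\Psi_F=I$ at $(a^1,\dots,a^4)$. Hence $\det D\Psi_F$ is a nonzero analytic function, and its Taylor series is nonzero at every point. This proves (H), and Corollary 1 gives (a).

**Part (b).** Here $a=z$. Each factor of a representation is a path-connected Hausdorff space with more than one point, so it contains an arc. A representation with $m$ components therefore embeds an $m$-cube in $\mathbb R^n$, which gives $m\le n$.

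Choose a representation $h$ with the largest number of components. Its components are indecomposable. If $h'$ is any representation, Corollary 1 makes each $h_j$ a function of one component of $h'$. The homeomorphism $h\circ h'^{-1}$ is then a product of maps, each sending one component of $h'$ to a group of components of $h$. Each of these maps must be a homeomorphism.

The same argument applies to any representation with indecomposable components. In particular, it applies to the true variables when they are indecomposable.

**Part (c).** Let $h:\mathbb R^n\to\mathbb R^n$ be a representation. By (a), after relabeling, each of $z_1,\dots,z_{n-1}$ is a function of one $h_j$.

The variables assigned to a given $h_j$ form a continuous open function of it, because $h^{-1}$ and coordinate projections are open. There is no continuous open map $\mathbb R\to\mathbb R^2$: the image of a compact interval would be compact, with nonempty interior and at most two boundary points. A continuous open map $\mathbb R\to\mathbb R$ is strictly monotone. After reordering, $h_i$ is therefore a strictly monotone function of $z_i$ for each $i<n$.

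For fixed $z_{<n}$, the map $z_n\mapsto h_n(z)$ is a homeomorphism of $\mathbb R$. Its orientation is constant in $z_{<n}$ by continuity. Under $\mathbb P_{u_0}$, both $z_n$ and $h_n$ are independent of $z_{<n}$. So for almost every $z_{<n}$, this map is the unique monotone transport of that orientation from the law of $z_n$ to the law of $h_n$. By continuity, it does not depend on $z_{<n}$.

**Part (d).** Choose $m$ such that the scores of $p_i$ at any $m$ points are dependent. Add childless variables until there are $2m$ copies $a^1,\dots,a^{2m}$, including the original. The gradients of the functions $\sum_rq_i(a^r\mid u)$ span at most $2mk_i-2$ dimensions, because each half of the sample contributes a dependence.

Apply Lemma 2 to these functions and to $\rho=\prod_rp_i(a^r\mid u_0)$. The resulting $\phi$ preserves the conditional law of the copies for every $u$. Thus $\phi^{-1}$, extended by the identity on the other variables, is a smooth representation. By the remark after Lemma 2, it fails to recover some copy. The copies have the same mechanism, so conjugating $\phi$ by a permutation makes that copy the original variable. ∎

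### A.4 Proof of Theorem 2

**Part (a).** Choose a history $u^*$ such that $b_i=(Bu^*)_i$ is nonzero for every nonzero row of $B$. We use only the histories $su^*$, $s\in\mathbb R$. Fix finite Borel versions of the $\ell_i$, taking the exponential polynomial itself when $p_i$ is exceptional. The log-likelihood ratios are

$$
\Lambda_s(z)=\sum_{i=1}^n\big[\ell_i(z_i-b_is)-\ell_i(z_i)\big].
$$

**Step 1: Smooth additive functions.** There is a nonzero real constant-coefficient differential operator $\mathcal D$ in $s$ that annihilates the constants and all functions $s\mapsto\ell_i(z_i-b_is)$ of the variables that are not informative. Let $\mathcal D^*$ be its formal adjoint. For $\psi\in C_c^\infty(\mathbb R)$, put

$$
F_\psi(z)=\int\Lambda_s(z)\,\mathcal D^*\psi(s)\,ds=\sum_{i\ \mathrm{informative}}\int\ell_i(z_i-b_is)\,\mathcal D^*\psi(s)\,ds.
$$

Each term on the right is a convolution with a test function. Hence $F_\psi$ is a $C^\infty$ function of the vector $a\in\mathbb R^k$ of informative variables.

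Fix an admissible splice. By Lemma 1, each $\Lambda_s$ satisfies (3) almost everywhere. By Fubini's theorem so does $F_\psi$, and by continuity it satisfies (3) everywhere. Let $\mathcal F$ be the set of all $F_\psi$.

**Step 2: Verification of (H).** For informative $i$ and $j\ge1$, we have $\partial_{z_i}^jF_\psi=\langle T_{i,z_i,j},\psi\rangle$, where

$$
T_{i,z_i,j}=\mathcal D\,(-\partial_s/b_i)^j\big[\ell_i(z_i-b_is)\big]
$$

is a distribution in $s$. For fixed $i$ and $z_i$, these distributions are linearly independent as $j$ varies. A dependence would be a nontrivial constant-coefficient differential equation for $\ell_i$, and all distributional solutions of such an equation are exponential polynomials.

Fix a point of $(\mathbb R^k)^4$. Denote its scalar coordinates by $y_1,\dots,y_{4k}$, where $y_l$ is a value of variable $i(l)$. Choose orders $j_l\ge1$ successively so that the $4k$ distributions $T_{i(l),y_l,j_l}$ are independent. This is possible because each choice is made from an infinite independent list. Take test functions $\psi_l$ dual to these distributions, and set $F=(F_{\psi_l})_{l\le4k}$.

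Column $l$ of $D\Psi_F$ depends only on $y_l$. By multilinearity of the determinant, at the chosen point

$$
\partial_{y_1}^{\,j_1-1}\cdots\partial_{y_{4k}}^{\,j_{4k}-1}\det D\Psi_F=1.
$$

So (H) holds, and Corollary 1 shows that every informative variable is recovered. If at most one variable is not informative, the argument for Theorem 1(c) gives componentwise identifiability.

**Step 3: The transition matrices.** Suppose that no row of $B$ vanishes and that the competing model also has the form (2). After a permutation and sign changes, $\hat z_i=h_i(z_i)$ with $h_i$ increasing.

Every real number $m$ occurs as $(Bu)_i$, and the laws of $h_i(m+\epsilon_i)$ are translates of one another. Comparing quantiles shows that $h_i(m+e)-h_i(e)$ does not depend on $e$. Since $h_i$ is continuous, it is affine. Thus $\hat z=Cz+c$ for a scaled permutation matrix $C$. Comparing the dependence of the two conditional laws on the history gives $\hat B_\tau C=CB_\tau$.

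**Part (b).** Sufficiency is part (a). For necessity, take two variables that are not informative. Each has Gaussian noise or no parent. A rescaling in the first case, or a quantile transform in the second, makes it conditionally Gaussian with variance one. Rotating the resulting pair by $\pi/4$ preserves conditional independence and is not componentwise.

**Part (c).** If $\ell$ is an exponential polynomial, its translates span a finite-dimensional space. So there are smooth functions $T_1,\dots,T_d$ with
$$\ell(e-m)-\ell(e)=\sum_{l=1}^dc_l(m)T_l(e).$$
Take $n=d+3$ and

$$
z_{it}=\frac1{2n}\sum_{j=1}^nz_{j,t-1}+\epsilon_{it}.
$$

Apply Lemma 2 to $\rho=\prod_ie^{\ell(z_i)}$ and to the $d+1$ functions $\sum_iT_l(z_i)$ and $\sum_iz_i$. The resulting $\phi$ preserves every transition law. It also preserves the sum through which a state influences the future. Hence $\phi(z_t)$ has the same transition kernel as $z_t$. By the remark after Lemma 2, $\phi$ is not componentwise. ∎

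### A.5 Proof of Theorem 3

Rescale the variables so that all $\lambda_i=1$.

**Sufficiency.** Choose a history $u^*$ whose drives $b_i=(Bu^*)_i$ are all nonzero and make the pairs $(\alpha_i,|b_i|)$ distinct. By the two conditions, this requires avoiding only finitely many hyperplanes.

Fix a Borel representation $h$ and a component $h_j$. The image of $h$ is Borel and has full product measure. So the swap $(z,z')\mapsto(\tilde z,\tilde z')$ that exchanges $h_j$ is defined almost everywhere, and it preserves every $\mathbb P_u^{\otimes2}$.

Apply the argument of Lemma 1 at rational $s$, and then use continuity in $s$. Almost surely, the function

$$
s\mapsto\sum_i|b_i|^{\alpha_i}\Big(|s-z_i/b_i|^{\alpha_i}+|s-z_i'/b_i|^{\alpha_i}\Big)
$$

changes only by a constant under the swap. Its $2n$ singular points are almost surely distinct, both before and after the swap. Since no exponent is an even integer, each singularity determines its exponent and coefficient, and hence its index $i$. Therefore
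$$\{z_i,z_i'\}=\{\tilde z_i,\tilde z_i'\}\quad\text{almost surely.}$$

Both $z_i$ and $z_i^2$ thus satisfy (3) almost everywhere. Fixing a typical $z'$ in the first identity gives $z_i=\xi(h_j)+\eta(h_{-j})$. The second identity then becomes $(\xi-\xi')(\eta-\eta')=0$, where primes denote an independent copy. The two factors are independent, so one of them vanishes almost surely.

Hence $z_i$ is a function of $h_j$ or a function of $h_{-j}$. If the second alternative held for every $j$, independence of the components would make $z_i$ constant. So $z_i$ is recovered.

**Necessity.** If $r_i=0$, reverse the sign of $z_i$ exactly when some fixed other coordinate is positive. If $\alpha_i=\alpha_{i'}$ and $r_i=r_{i'}$, possibly after reversing one variable, exchange $z_i$ and $z_{i'}$ exactly when $z_i+z_{i'}>0$. Each map is a Borel bijection preserving every $\mathbb P_u$, and neither recovers $z_i$. ∎

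### A.6 Comparisons with Existing Theories

**LEAP and TDRL.** Their nonparametric proofs follow Hyvärinen et al. (2019): they differentiate the change-of-variables identity and then use a joint independence condition. This requires a differentiable indeterminacy and scalar components. Theorem 1 assumes analytic rather than finitely differentiable densities, so it does not contain those theorems. In exchange, it has a per-variable condition with a converse, allows homeomorphic mixing, and determines vector-valued variables.

The closest result to Theorem 2 is a corollary of Yao et al. (2022b). It already replaces full rank by nonzero rows, for generalized normal noise of shape $\beta>2$, $\beta\ne3$. Theorem 2 gives the conclusion for every non-exceptional noise law with a locally integrable log-density. Part (c) shows that even integer shapes must be excluded from such a statement.

**PCL.** Hyvärinen & Morioka (2017) also use a condition on each source separately, which excludes quasi-Gaussian dependence. Their sources are mutually independent, so each source has its own past to vary. Here all variables may respond to the same scalar function of the past.

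**Sufficiency and factorization.** The link between exponential location families and exponential polynomials is classical (Dynkin, 1951; Ferguson, 1962). Splices are the decomposition functions of universal algebra, where identities such as (4) are used to obtain common refinements (Chang et al., 1964). The integrality argument in Step 4 is in the style of Kronecker's theorem on algebraic integers. For linear mixtures, uniqueness of irreducible independent subspaces is studied by Gutch & Theis (2012). The new ingredient here is Proposition 1, which derives a global common refinement from the likelihood function of four samples.
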